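\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cb}{_{\mathrm{cb}}}
\newcommand{\ui}{\underline{i}}
\newcommand{\ua}{\underline{a}}
\newcommand{\ub}{\underline{b}}
\newcommand{\uc}{\underline{c}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the semidefinite programming formulations\\ for the completely bounded norm of a tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gribling and Laurent showed that the completely bounded norm of a tensor is the common optimal value of a primal and a dual semidefinite program. We give a short proof of their theorem that works with a single positive definite feasible matrix. Its inverse provides a dual solution, and the square roots of its principal submatrices provide, by a closed formula, matrices at which to evaluate the tensor. No extension of isometries and no duality theorem is needed. The proof also shows that the norm of a $t$-tensor on $\R^n$ is attained in dimension $n^{\lfloor t/2\rfloor}$, which is best possible when $t$ is odd and $n\ge 3$.
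\end{abstract}

\section{Introduction}

Fix integers $n,t\ge 1$ and a real $t$-tensor $T=(T_{i_1,\ldots,i_t})$ with indices in $[n]=\{1,\ldots,n\}$. Writing $\|\cdot\|$ for the operator norm and $O(d)$ for the set of orthogonal $d\times d$ matrices, put
\begin{equation}\label{eq:def}
\|T\|_d:=\max_{U_j(i)\in O(d)}\Big\|\sum_{i_1,\ldots,i_t=1}^n T_{i_1,\ldots,i_t}\,U_1(i_1)\cdots U_t(i_t)\Big\|,
\qquad
\|T\|\cb:=\sup_{d\in\N}\|T\|_d .
\end{equation}
The second quantity is the \emph{completely bounded norm} of $T$.

Gribling and Laurent~\cite[Theorems~3.2 and~3.4]{GL19} gave, for each $0\le s\le t$, a primal/dual pair of semidefinite programs (SDPs) with matrices of size $n^s+n^{t-s}$. They proved that both programs have optimal value $\|T\|\cb$, and that the supremum in~\eqref{eq:def} is attained for some $d\le n^s+n^{t-s}$. We give a simpler proof of this result, for the same programs, and we obtain the smaller dimension $d=n^{\lfloor t/2\rfloor}$ (see Theorem~\ref{thm:main} in Section~\ref{sec:sdp}).

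The work in~\cite{GL19} lies in recovering orthogonal matrices from the Gram vectors of an arbitrary feasible matrix; strong duality is then quoted to handle the dual program. Our observation is that both tasks become short computations if one only looks at \emph{positive definite} feasible matrices. Such a matrix defines a chain of inner products, and the constraints of the program say that the fixed maps $x\mapsto x\otimes e_i$ and $x\mapsto e_i\otimes x$ are isometries for them. Moreover, for a suitable choice of the matrix, a multiple of its inverse is a nearly optimal solution of the dual program.

Each of these two devices has been used elsewhere. The square-root formula in Lemma~\ref{lem:factor} is modelled on the one given for quantum combs by Bisio, D'Ariano, Perinotti and Chiribella~\cite[Theorem~2]{BDPC11}, and strict positivity is a familiar way to avoid null vectors in noncommutative polynomial optimization, see for instance~\cite{HKM12}. Lemma~\ref{lem:dual} is the usual computation on the central path of an interior point method~\cite[Section~11.6]{BV04}. Our contribution is to combine them into a proof of the theorem that relies only on basic linear algebra and calculus. Semidefinite formulations for related or more general norms have since appeared in~\cite{EG23,EG25,SWYZZ26}; we compare the arguments in Section~\ref{sec:comparison}.

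Much of the interest in the completely bounded norm is due to Arunachalam, Bri\"et and Palazuelos~\cite{ABP19}, who showed that it determines quantum query complexity. We recall this application in Section~\ref{sec:query}.

\section{Preliminaries}

All matrices are real. We write $A^*$ for the transpose of $A$ and set $\langle A,B\rangle=\Tr(A^*B)$. The space of symmetric $N\times N$ matrices is denoted by $\mathcal S^N$, and $X\succeq 0$ means that $X$ is positive semidefinite. The all-ones vector is $e$, and $e_1,\ldots,e_n$ is the standard basis of $\R^n$. Tuples of indices are underlined and juxtaposition denotes concatenation. The standard basis vector of $(\R^n)^{\otimes k}$ indexed by $\ua\in[n]^k$ is $e_{\ua}=e_{a_1}\otimes\cdots\otimes e_{a_k}$. The set $[n]^0$ consists of the empty tuple.

A \emph{contraction} is a matrix $A$, possibly rectangular, with $\|A\|\le 1$. It is well known that contractions may be used to define $\|T\|\cb$ (see, e.g.,~\cite[Remark~3.2]{EG23}). We need this fact in the following form.

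\begin{lemma}\label{lem:contr}
For $j\in[t]$ and $i\in[n]$ let $A_j(i)$ be a contraction of size $d_{j-1}\times d_j$, where $d_0=d_t=1$ and all $d_j\le d$. Then
$\sum_{\ui\in[n]^t}T_{\ui}\,A_1(i_1)\cdots A_t(i_t)\le\|T\|_d$.
\end{lemma}
\begin{proof}
Pad each $A_j(i)$ with zeros to size $d\times d$. The number to be bounded is now the $(1,1)$-entry of the sum, which is an affine function of each single matrix $A_j(i)$. An affine function on the $d\times d$ contractions has an orthogonal maximizer: if $F=V\Sigma W^*$ is a singular value decomposition and $\|A\|\le1$, then $\langle F,A\rangle=\langle\Sigma,V^*AW\rangle\le\Tr\Sigma=\langle F,VW^*\rangle$. So we can replace the $A_j(i)$ one at a time by orthogonal matrices without decreasing this entry, and at the end it is at most $\|T\|_d$.
\end{proof}

\section{Proof of the semidefinite programming formulations}\label{sec:sdp}

We begin by recalling the programs of~\cite{GL19} and the easy fact that they bound $\|T\|\cb$ from above. We then prove the reverse inequality in two steps, one for each program.

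\subsection{The primal and dual programs}

Fix $s\in\{0,\ldots,t\}$ and set $N=n^s+n^{t-s}$. We write a matrix $X\in\mathcal S^N$ in block form as
\[
X=\begin{pmatrix}H&M\\ M^*&G\end{pmatrix},
\]
with $H$ indexed by $[n]^s$ and $G$ by $[n]^{t-s}$. Let $C\in\mathcal S^N$ be the matrix for which
\[
\langle C,X\rangle=\sum_{\ua\in[n]^s,\ \ub\in[n]^{t-s}}T_{\ua\,\ub}\,M_{\ua,\ub}.
\]
Let $\mathcal A:\mathcal S^N\to\R^m$ be any linear map such that, for $X$ with unit diagonal, $\mathcal A(X)=0$ is equivalent to the following condition, imposed for all tuples of matching lengths:
\begin{equation}\label{eq:cond}
\text{the entries } H_{\ua\,\uc,\;\ua'\,\uc}\ \text{ and }\ G_{\uc\,\ub,\;\uc\,\ub'}\ \text{ do not depend on }\uc .
\end{equation}
The programs of Gribling and Laurent are
\begin{align*}
(P)\qquad\max\quad&\langle C,X\rangle & (D)\qquad\min\quad&\langle e,\lambda\rangle\\
\text{s.t.}\quad&X\in\mathcal S^N,\ X\succeq0 & \text{s.t.}\quad&\lambda\in\R^N,\ y\in\R^m\\
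&\diag(X)=e,\ \mathcal A(X)=0 &&Z:=\Diag(\lambda)+\mathcal A^*(y)-C\succeq0,
\end{align*}
where $\mathcal A^*$ is the adjoint of $\mathcal A$. Both are feasible: take $X=I$, and take $y=0$ with $\lambda$ large. For feasible solutions we have
\begin{equation}\label{eq:gap}
\langle e,\lambda\rangle-\langle C,X\rangle=\langle Z,X\rangle\ge0 .
\end{equation}
The feasible region of $(P)$ is compact. Taking $X=I$ in~\eqref{eq:gap} shows that $(D)$ minimizes $\Tr Z$ over a closed set of positive semidefinite matrices, on which the trace has compact sublevel sets. Hence the optimal values $\val(P)$ and $\val(D)$ are both attained.

Given matrices $U_j(i)\in O(d)$ and unit vectors $u,v\in\R^d$, let $X$ be the Gram matrix of the $N$ unit vectors
\[
U_s(i_s)^*\cdots U_1(i_1)^*u\qquad\text{and}\qquad U_{s+1}(i_{s+1})\cdots U_t(i_t)v .
\]
It satisfies~\eqref{eq:cond}, because the orthogonal factors indexed by $\uc$ cancel in these inner products. Its objective value is $\sum_{\ui}T_{\ui}\langle u,U_1(i_1)\cdots U_t(i_t)v\rangle$. Taking the supremum and using~\eqref{eq:gap}, we get
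\begin{equation}\label{eq:easy}
\|T\|\cb\le\val(P)\le\val(D).
\end{equation}

\subsection{Using positive definite solutions}

The first step is to write the entries of $M$ as products of contractions.

\begin{lemma}\label{lem:factor}
If $X$ is positive definite and feasible for $(P)$, then $\langle C,X\rangle\le\|T\|_d$ for $d=N$. When $s=\lfloor t/2\rfloor$, this also holds for $d=n^s$.
\end{lemma}
\begin{proof}
By~\eqref{eq:cond}, the principal submatrices
\[
H_j=\big(H_{\ua\,\uc,\;\ua'\,\uc}\big)_{\ua,\ua'\in[n]^j}\quad(0\le j\le s),
\qquad
G_j=\big(G_{\uc\,\ub,\;\uc\,\ub'}\big)_{\ub,\ub'\in[n]^j}\quad(0\le j\le t-s)
\]
do not depend on $\uc$. They are positive definite, $H_0=G_0=1$, and for $j\ge1$ and $i\in[n]$ we have
\[
(I\otimes e_i)^*H_j(I\otimes e_i)=H_{j-1},\qquad (e_i\otimes I)^*G_j(e_i\otimes I)=G_{j-1}.
\]
These equations say that the $n^j\times n^{j-1}$ matrices
\begin{equation}\label{eq:formula}
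L_j(i)=H_j^{1/2}\,(I\otimes e_i)\,H_{j-1}^{-1/2},\qquad
R_j(i)=G_j^{1/2}\,(e_i\otimes I)\,G_{j-1}^{-1/2}
\end{equation}
have orthonormal columns, so they are contractions. The matrix $K=H^{-1/2}MG^{-1/2}$ is a contraction too, since $\left(\begin{smallmatrix}I&K\\K^*&I\end{smallmatrix}\right)$ is congruent to $X$ and thus positive semidefinite. For $\ua=(i_1,\ldots,i_s)$ and $\ub=(i_{s+1},\ldots,i_t)$, all square roots cancel in the product
\[
L_1(i_1)^*\cdots L_s(i_s)^*\;K\;R_{t-s}(i_{s+1})\cdots R_1(i_t)=e_{\ua}^*Me_{\ub}=M_{\ua,\ub}.
\]
Absorb $K$ into the factor on its right (on its left if $s=t$) and apply Lemma~\ref{lem:contr} with $d=N$. When $s=\lfloor t/2\rfloor$, the factor $KR_{t-s}(i)$ has size $n^s\times n^{t-s-1}$ and $t-s-1\le s$, so no factor has more than $n^s$ rows or columns.
\end{proof}

The second step is to find a positive definite solution whose value is close to $\val(D)$.

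\begin{lemma}\label{lem:dual}
For every $\epsilon>0$ there is a positive definite matrix $X$, feasible for $(P)$, such that $\val(D)\le\langle C,X\rangle+\epsilon N$.
\end{lemma}
\begin{proof}
Let $X$ maximize $\exp(\langle C,X\rangle/\epsilon)\det X$ over the compact feasible region of $(P)$. This function is positive at $I$, so $X$ is positive definite. We can therefore move $X$ slightly along any $Y\in\mathcal S^N$ with $\diag(Y)=0$ and $\mathcal A(Y)=0$, in either direction, and remain feasible. Hence the logarithmic derivative $\langle C/\epsilon+X^{-1},Y\rangle$ vanishes for all such $Y$. As the orthogonal complement of a kernel is the range of the adjoint, there are $\lambda$ and $y$ with
\[
C+\epsilon X^{-1}=\Diag(\lambda)+\mathcal A^*(y).
\]
This pair is feasible for $(D)$ with $Z=\epsilon X^{-1}$, and~\eqref{eq:gap} gives $\langle e,\lambda\rangle=\langle C,X\rangle+\epsilon N$.
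\end{proof}

Let $d$ be as in Lemma~\ref{lem:factor}. Together with~\eqref{eq:easy}, the two lemmas give
\[
\|T\|_d\le\|T\|\cb\le\val(P)\le\val(D)\le\|T\|_d+\epsilon N\qquad\text{for every }\epsilon>0 .
\]
So the first four quantities are equal, and we have proved the following.

\begin{theorem}\label{thm:main}
Let $T$ be a $t$-tensor on $\R^n$. For every $s\in\{0,\ldots,t\}$, the programs $(P)$ and $(D)$ attain their optimal values, and $\val(P)=\val(D)=\|T\|\cb$. The supremum in~\eqref{eq:def} is attained at $d=n^{\lfloor t/2\rfloor}$.
\end{theorem}

Since $n^{\lfloor t/2\rfloor}<n^s+n^{t-s}$ for every $s$, this contains both Theorem~3.2 (the case $s=0$) and Theorem~3.4 of~\cite{GL19}. For $s=\lfloor t/2\rfloor$ we have $N\le 2n^{\lceil t/2\rceil}$, so that $O(n^{2\lceil t/2\rceil})$ linear equations suffice to describe $(P)$.

\section{Consequences and comparison with earlier work}

Nothing in this section is needed for Theorem~\ref{thm:main}. We recall its application to quantum query complexity, show that the bound on $d$ is tight for odd $t$, and compare our proof with the earlier ones.

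\subsection{Quantum query complexity}\label{sec:query}

Let $f:\Omega\to\{\pm1\}$ with $\Omega\subseteq\{\pm1\}^n$, and let $Q_\epsilon(f)$ be the least number of queries with which a quantum algorithm computes $f$ with error probability at most $\epsilon$. We use the result of~\cite{ABP19} in the form given in~\cite[Section~4.1]{GL19}: for $q\ge1$, one has $Q_\epsilon(f)\le q$ if and only if some $2q$-tensor $T$ on $\R^{n+1}$ satisfies $\|T\|\cb\le1$ and
\[
\Big|\sum_{\ui\in[n+1]^{2q}}T_{\ui}\,z_{i_1}\cdots z_{i_{2q}}-f(x)\Big|\le2\epsilon\qquad\text{for all }x\in\Omega,\ z=(x,1).
\]
By Theorem~\ref{thm:main}, $\|T\|\cb\le1$ holds exactly when $(D)$ has a feasible solution with $\langle e,\lambda\rangle\le1$. As $C$ is linear in $T$, the inequality $Q_\epsilon(f)\le q$ is equivalent to the feasibility of an SDP in the variables $(T,\lambda,y)$. This is the characterization found in~\cite[Section~4.2]{GL19}.

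\subsection{Tightness of the dimension bound}

For odd $t$, a tensor whose middle slices are suitable orthogonal matrices needs the full dimension allowed by Theorem~\ref{thm:main}.

\begin{lemma}
Let $n\ge3$ and $t=2k+1$. There is a $t$-tensor $T$ on $\R^n$ with $\|T\|_d<\|T\|\cb$ for all $d<n^k$.
\end{lemma}
\begin{proof}
We may assume $k\ge1$. Set $r=n^k$ and identify $[n]^k$ with $[r]$. Let $W_2\in O(r)$ be the cyclic shift, let $W_3=\Diag(-1,1,\ldots,1)$, and let $W_i=I$ for all other $i\in[n]$. Define $T_{\ua\,i\,\ub}=(W_i)_{\ua,\ub}$. Apply Lemma~\ref{lem:contr} to the contractions $I\otimes e_i^*$ in the first $k$ positions, $W_i$ in the middle position, and $e_i\otimes I$ in the last $k$ positions. This gives $\|T\|\cb\ge\sum_i\langle W_i,W_i\rangle=nr$.

Now suppose that $\|T\|_d=\|T\|\cb$, and choose matrices $U_j(i)\in O(d)$ and unit vectors $u,v$ attaining this value. Let $A,B\in\R^{d\times r}$ have as columns the unit vectors $U_k(a_k)^*\cdots U_1(a_1)^*u$ and $U_{k+2}(b_1)\cdots U_t(b_k)v$, respectively. Then
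\[
nr\le\|T\|_d=\sum_{i=1}^n\langle AW_i,\;U_{k+1}(i)B\rangle .
\]
Both matrices in each inner product have squared Frobenius norm $r$. By the equality case of the Cauchy--Schwarz inequality, $AW_i=U_{k+1}(i)B$ for all $i$. Hence $W_i^*A^*AW_i=B^*B$ does not depend on $i$, and since $W_1=I$, the matrix $A^*A$ commutes with $W_2$ and $W_3$. Commuting with $W_3$ forces the off-diagonal entries of its first row to vanish, and commuting with $W_2$ carries this to every row. Thus $A^*A=I$ and $d\ge r$.
\end{proof}

\subsection{Relation to the known proofs}\label{sec:comparison}

The programs and the inequalities~\eqref{eq:easy} are taken from~\cite{GL19}. The two proofs differ in how they establish the reverse inequality, as summarized in Table~\ref{tab:comparison}.

First, Gribling and Laurent characterize the families of vectors of the form $U_1(i_1)\cdots U_t(i_t)v$. They argue by induction on $t$, and each step uses a lemma that discards linear dependences and extends an isometry between two subspaces to the whole space. The later proofs of Escudero Guti\'errez, for a related norm on polynomials~\cite[Proposition~2.4]{EG23} and for multilinear forms on matrix algebras~\cite{EG25}, also start from Gram vectors. They define contractions on the spans of these vectors and must check that the maps are well defined. Here the operators are given by the formula~\eqref{eq:formula}, and linear dependences never arise. We do not recover the description of the singular feasible matrices that follows from~\cite[Lemma~3.1]{GL19}; the theorem does not need it.

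Second, both~\cite{GL19} and~\cite{EG25} quote the strong duality theorem, and the certificates of~\cite{SWYZZ26} for general noncommutative polynomials are obtained by separation. Lemma~\ref{lem:dual} takes the place of these tools and at the same time supplies the positive definite matrix required in Lemma~\ref{lem:factor}. A reader who grants strong duality can skip Lemma~\ref{lem:dual}: it is then enough to apply Lemma~\ref{lem:factor} to $(1-\epsilon)X+\epsilon I$, with $X$ optimal for $(P)$, and let $\epsilon$ tend to $0$.

Third, the Gram vectors in~\cite{GL19} all lie in one space of dimension $N$. Our factors act between spaces of different dimensions, and only the largest of these counts. This accounts for the better bound on $d$.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
 & Gribling--Laurent & Section~\ref{sec:sdp}\\ \hline
operators & induction and extension of isometries & formula~\eqref{eq:formula} and Lemma~\ref{lem:contr}\\
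dual solution & strong duality theorem & $Z=\epsilon X^{-1}$\\
dimension $d$ & $n^{\lfloor t/2\rfloor}+n^{\lceil t/2\rceil}$ & $n^{\lfloor t/2\rfloor}$
\end{tabular}
\caption{The two proofs of the inequality $\val(D)\le\|T\|\cb$.}
\label{tab:comparison}
\end{table}

\end{document}
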